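# EXACT ASYMPTOTIC MINIMAX POWER FOR TESTING A NORMAL MEAN WITH UNKNOWN CORRELATION BLOCKS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We test the mean of a $p$-variate normal distribution from $n$ observations, where $p/n\to\infty$. The variables form independent groups of size at most $K$, with $2\le K\le n$. The groups are unknown, and the covariance within a group is unrestricted. We determine the asymptotic minimax power among all tests against alternatives separated in Mahalanobis distance, for bounded and for growing $K$. It equals the power for known covariance with the noncentrality multiplied by an explicit efficiency. The efficiency tends to one exactly when $K\log(p/K)=o(n)$, and to zero exactly when $K\log(p/K)/n\to\infty$. Between these regimes it is given by the two roots of a determinant equation for equicorrelation matrices. The bound is attained by a composite $T^2$ test that does not use $K$ and keeps its level in finite samples for every covariance matrix. Its grouping rule involves an exhaustive search.

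*Key words and phrases:* Adaptation, Composite $T^2$ test, High-dimensional data, Large-$p$-small-$n$, Minimax power.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent $N_p(\mu,\Sigma)$ vectors with $\Sigma$ unknown, and consider
$$H_0:\mu=0\quad\text{versus}\quad H_1:\Delta^2:=n\mu^T\Sigma^{-1}\mu\ge\delta\sqrt{2p}.\tag{1.1}$$
If $\Sigma$ were known, the best guaranteed power at level $\alpha$ would tend to $\Phi(-z_\alpha+\delta)$, where $z_\alpha=\Phi^{-1}(1-\alpha)$. We call this the oracle power. For $p>n$ the sample covariance matrix is singular, and the tests of Bai and Saranadasa (1996), Chen and Qin (2010) and Park and Ayyala (2013) use diagonal weights instead.

Feng, Zou, Wang and Zhu (2017) proposed the composite $T^2$ test, which collects correlated variables into groups of size $K$ and adds the Hotelling statistics of the groups. They obtained its limiting power when $\log p=o(n)$ and a gap condition makes the groups identifiable. They left the choice of $K$ open. Hu, Tong and Genton (2024) combine statistics for strongly correlated pairs, and Shin et al. (2026) use a likelihood ratio for prescribed blocks. Li, Qiu and Li (2017) match the oracle signal-to-noise ratio when the precision matrix is well conditioned and bandable in a known order.

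These results describe particular statistics. Among optimality results, Blanchard and Fermanian (2021) give separation rates in Euclidean distance. Wang (2026) finds the maximin power under a spiked covariance within a class of quadratic-form tests, and conditions under which the power for known covariance is attained. To our knowledge, the best possible power is not known when the groups must be learned from the data.

We determine it. Let $\mathcal B_K$ consist of the positive definite matrices that are block diagonal, after some permutation, with blocks of size at most $K$. Let $r_-<0<r_+$ be the two solutions in $(-1/(K-1),1)$ of
$$\{1+(K-1)r\}(1-r)^{K-1}=(p/K)^{-2(K-1)/n}.$$
If $p/n\to\infty$ and $2\le K\le n$, the minimax power for (1.1) over $\mathcal B_K$ is
$$\Phi\left(-z_\alpha+\delta\,\frac{1+(K-1)r_-}{\sqrt{1+(K-1)r_+^2}}\right)+o(1).\tag{1.2}$$
No eigenvalue bound or gap condition is needed. A single composite $T^2$ test attains (1.2) for every such $K$. In this model, therefore, the choice of $K$ can be avoided at no asymptotic cost in minimax power.

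The formula reflects two effects of correlations that are too weak to be located. Blocks with common correlation $r_-$ conceal the signal in a direction of small variance, which gives the numerator. Blocks with common correlation $r_+$ inflate the null variance, which gives the denominator.

Section 2 constructs the test and states the results. Section 3 treats two samples. The proofs are in the Appendix.

## 2. One Sample Problem

### 2.1. The test statistic

For a matrix $V$ and an index set $A$, let $V_A$ be the principal submatrix. For a partition $\mathcal O$ of $\{1,\dots,p\}$, let $V_{\mathcal O}$ be $V$ with all entries between different blocks set to zero. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms of a matrix.

An orthogonal transformation of the sample gives $Y=\sqrt n\bar X$ and $Z_1,\dots,Z_{n-1}\sim N_p(0,\Sigma)$, all independent. Choose integers $n_0\to\infty$ with $n_0=o(n)$, and put
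$$m=n-1-n_0,\qquad S=\frac1m\sum_{i=1}^mZ_iZ_i^T,\qquad L=\log p,\qquad \epsilon_n=\{\min(\log n,\log(p/n))\}^{-1/4}.$$
Given a partition $\mathcal Q$ selected from $S$, define
$$T(y)=y^TS_{\mathcal Q}^{-1}y=\sum_{B\in\mathcal Q}y_B^TS_B^{-1}y_B .$$
We reject $H_0$ if
$$1+\#\{1\le i\le n_0:T(Z_{m+i})\ge T(Y)\}\le\alpha(n_0+1).\tag{2.1}$$
Calibration by reserved contrasts is also used by Wang (2026). It makes a bias correction unnecessary.

The partition is selected by one of two rules, according to the known values of $n$ and $p$. Ties are broken by a fixed ordering of partitions.

**Algorithm 1** (used if $L\ge n/\log n$). Among partitions with blocks of size at most $k_*=\min(m,\lceil\log^2n\rceil)$, let $\mathcal Q$ minimize
$$\sum_{B\in\mathcal Q}\Big\{\frac m2\log\det S_B+(1+\epsilon_n)(|B|-1)L\Big\}.\tag{2.2}$$

**Algorithm 2** (used if $L<n/\log n$).

- Step 1. For $j\le m$, let $mW$ be Wishart with $m$ degrees of freedom and scale $I_j$. Define $\ell_j,u_j,d_j$ so that each of the events $\{\lambda_{\min}(W)<\ell_j\}$, $\{\lambda_{\max}(W)>u_j\}$ and $\{\|W-I\|_F>d_j\}$ has probability $\pi_j=n^{-2}\binom pj^{-1}$.
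- Step 2. Call a partition $\mathcal O$ with blocks of size at most $m$ *admissible* if, for every set $A$ of size $j\le m$, the eigenvalues $w_1,\dots,w_j$ of $\{(S_{\mathcal O})_A\}^{-1}S_A$ satisfy
$$(1-\epsilon_n)\ell_j\le w_i\le2u_j,\qquad\Big\{\sum_i(w_i-1)^2\Big\}^{1/2}\le2d_j+\epsilon_n\sqrt j.$$
- Step 3. Let $\mathcal Q$ be an admissible partition whose largest block is as small as possible. If none exists, use singletons.

**Remark 1.** Devijver and Gallopin (2018) used penalized likelihood to select a block-diagonal covariance. The population version of (2.2) defines the principal partitions of Narayanan (1991), which Chan et al. (2016) applied to clustering. For our purpose the constant in the penalty is essential.

**Remark 2.** Both algorithms search over partitions. They establish what is statistically attainable, and we make no claim of polynomial running time.

### 2.2. Theoretical results

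Fix $\alpha\in(0,1)$ and $\delta>0$. The conditions are as follows.

(C1) The observations are independent $N_p(\mu,\Sigma)$ vectors with $\Sigma$ positive definite.

(C2) $n\to\infty$, $p/n\to\infty$, and $K=K_n$ satisfies $2\le K\le n$.

Let $\Pi_K(\delta)$ be the minimax power
$$\Pi_K(\delta)=\sup_\phi\ \inf\{E_{\mu,\Sigma}\phi:\Sigma\in\mathcal B_K,\ \Delta^2\ge\delta\sqrt{2p}\}.$$
The supremum is over all randomized tests with $E_{0,\Sigma}\phi\le\alpha$ for every $\Sigma\in\mathcal B_K$.

For $\beta>0$, let $r_-(K,\beta)<0<r_+(K,\beta)$ be the solutions in $(-1/(K-1),1)$ of
$$\{1+(K-1)r\}(1-r)^{K-1}=e^{-2(K-1)\beta}.\tag{2.3}$$
The left side is the determinant of the $K\times K$ equicorrelation matrix. It is strictly log-concave, has its maximum 1 at zero, and vanishes at the endpoints, so there are exactly two solutions. Put
$$\lambda(K,\beta)=1+(K-1)r_-,\qquad v(K,\beta)=1+(K-1)r_+^2,\qquad \mathrm{eff}(K,\beta)=\frac{\lambda(K,\beta)}{\sqrt{v(K,\beta)}}.$$
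Finally, let $\beta_n=n^{-1}\log(p/K)$ and $\gamma_n=(K-1)\beta_n$.

**Proposition 1.** *Assume (C1). Put $M=\Sigma^{1/2}S_{\mathcal Q}^{-1}\Sigma^{1/2}$ and $\theta=\sqrt n\,\Sigma^{-1/2}\mu$.*

*(i) For every $\Sigma$, the test (2.1) has size $\lfloor\alpha(n_0+1)\rfloor/(n_0+1)$. Its power is nondecreasing along each ray $\{t\mu:t\ge0\}$.*

*(ii) If $\|M\|/\|M\|_F\to0$ in probability, its power is*
$$E\,\Phi\Big(-z_\alpha+\frac{\theta^TM\theta}{\sqrt2\|M\|_F}\Big)+o(1).$$

**Theorem 1.** *Under (C1) and (C2),*
$$\Pi_K(\delta)=\Phi\{-z_\alpha+\delta\,\mathrm{eff}(K,\beta_n)\}+o(1).$$
*The test (2.1), which depends on neither $K$ nor $\delta$, has worst-case power $\Pi_K(\delta)-o(1)$ over the same alternatives.*

Three cases show what the theorem says. They follow from (2.3) and Lemma 1 in the Appendix.

(1) *Thresholds.* The minimax power tends to the oracle power if and only if $K\log(p/K)=o(n)$. It tends to $\alpha$ if and only if $K\log(p/K)/n\to\infty$.

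(2) *Pairs.* For $K=2$,
$$\mathrm{eff}=\frac{1-\rho}{\sqrt{1+\rho^2}},\qquad\rho=\sqrt{1-(p/2)^{-2/n}}.$$
Feng et al. (2017) found that $\sqrt{1+\rho^2}/(1-\rho)$ is the efficiency of their test relative to the diagonal test, for pairs with correlation $\rho$ and means of alternating sign. At the critical correlation above, their example gives the exact worst-case loss of the best possible test.

(3) *Growing blocks.* Let $h(x)=x-1-\log x$. If $K\to\infty$ and $\gamma_n\to\gamma<\infty$, the efficiency tends to the solution $\lambda_\infty(\gamma)\in(0,1]$ of
$$h(\lambda_\infty)=2\gamma.$$

Table 2.1 shows that the loss is substantial even for small $\gamma$.

*Table 2.1: Limiting efficiency as a function of $\gamma=\lim\gamma_n$*

| $\gamma$ | 0.01 | 0.05 | 0.1 | 0.5 | 1 |
|---|---|---|---|---|---|
| $K=2$ | 0.85 | 0.66 | 0.53 | 0.16 | 0.05 |
| $K\to\infty$ | 0.81 | 0.62 | 0.49 | 0.16 | 0.05 |

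Theorem 1 concerns the worst covariance. For bounded blocks in exponential dimension, the next result identifies the correlations that the test uses at a given covariance.

**Theorem 2.** *Assume (C1), with $\Sigma\in\mathcal B_K$ for a fixed $K$, $L/n\to\beta\in(0,\infty)$ and $\Delta^2=O(\sqrt p)$. For each block $A$ of $\Sigma$, suppose that one partition $\mathcal O$ of $A$ minimizes*
$$\sum_{B\in\mathcal O}\{\tfrac12\log\det\Sigma_B+\beta(|B|-1)\}$$
*by a margin bounded away from zero, uniformly in $A$ and $n$. Let $\mathcal O^*$ be the union of these partitions. Then the power of (2.1) is*
$$\Phi\left(-z_\alpha+\frac{n\mu^T\Sigma_{\mathcal O^*}^{-1}\mu}{\sqrt{2\,\mathrm{tr}\{(\Sigma_{\mathcal O^*}^{-1}\Sigma)^2\}}}\right)+o(1).$$

In particular, under these conditions the test has the oracle power whenever $\mathcal O^*$ splits no block.

## 3. Two Sample Problem

Suppose that independent samples of sizes $n_1$ and $n_2$ come from $N_p(\mu_1,\Sigma)$ and $N_p(\mu_2,\Sigma)$. Put $n=n_1+n_2-1$ and
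$$Y=\sqrt{\frac{n_1n_2}{n_1+n_2}}(\bar X_1-\bar X_2),\qquad\Delta^2=\frac{n_1n_2}{n_1+n_2}(\mu_1-\mu_2)^T\Sigma^{-1}(\mu_1-\mu_2).$$
Apply (2.1) with $Z_1,\dots,Z_{n-1}$ equal to orthonormal within-sample contrasts.

**Theorem 3.** *Under (C2), the minimax power over $\mathcal B_K$ for testing $\mu_1=\mu_2$ against $\Delta^2\ge\delta\sqrt{2p}$ is $\Phi\{-z_\alpha+\delta\,\mathrm{eff}(K,\beta_n)\}+o(1)$, and this test attains it asymptotically.*

## 4. Appendix

The letters $c,C$ denote positive constants. They may depend on quantities held fixed as $n\to\infty$, and bounds involving them are asserted for large $n$.

### 4.1. Preliminaries

We use Gaussian concentration, Bernstein's inequality for weighted sums of $\chi^2_1$ variables, and the following facts.

(F1) Let $W$ be as in Algorithm 2. Each of the events
$$\sqrt{\lambda_{\max}(W)}>1+\sqrt{j/m}+\sqrt{2x/m},\qquad\sqrt{\lambda_{\min}(W)}<1-\sqrt{j/m}-\sqrt{2x/m}$$
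has probability at most $e^{-x}$ (Davidson and Szarek, 2001). Chernoff's bound gives $P(\chi_m^2\le mt)\le e^{-mh(t)/2}$ for $t<1$.

(F2) Let $J$ be the size of the intersection of two independent uniform $k$-subsets of a set of size $p'$. Then $Ef(J)\le Ef\{\mathrm{Bin}(k,k/p')\}$ for convex $f$ (Hoeffding, 1963). A union bound gives $P(J\ge j)\le\binom kj(k/p')^j$.

(F3) Let $B$, with $|B|=k\le m$, be the disjoint union of sets $B_1,\dots,B_q$ of mutually independent variables. Then $\det S_B/\prod_i\det S_{B_i}$ is distributed as a product of at most $k$ independent $\mathrm{Beta}(a,b)$ variables. Their parameters satisfy $a\ge(m-k)/2$, $b\le k/2$ and $a+b\le m/2$ (Anderson, 2003, Section 9.3).

**Lemma 1.** *(a) Let $R$ be a positive definite $k\times k$ matrix with $k\le K$, $\mathrm{tr}R=k$ and $\det R\ge e^{-2(k-1)\beta}$. Then $\lambda_{\min}(R)\ge\lambda(K,\beta)$ and $\mathrm{tr}R^2\le k\,v(K,\beta)$.*

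*(b) The numbers $x_\pm=1+(K-1)r_\pm$ satisfy $h(x_\pm)\le2(K-1)\beta$ and $x_-\le e^{-2(K-1)\beta}$. If $K\to\infty$ and $(K-1)\beta\to\gamma<\infty$, then $\lambda(K,\beta)\to\lambda_\infty(\gamma)$ and $v(K,\beta)\to1$.*

*Proof.* In terms of $x=1+(K-1)r$, the left side of (2.3) is
$$f_K(x)=x\Big(1+\frac{1-x}{K-1}\Big)^{K-1}.$$
We have $f_K\le e^{-h}$, and $f_K(x)\ge x$ for $x\le1$. Also $f_K\to e^{-h}$ locally uniformly, and $v=1+(x_+-1)^2/(K-1)$. This proves (b).

For (a), we may assume $k\ge2$. Extend $R$ to size $K$ by an identity block. By the arithmetic–geometric mean inequality, each eigenvalue $x$ satisfies $f_K(x)\ge\det R\ge e^{-2(K-1)\beta}$. Hence $x\in[x_-,x_+]$, which gives the first bound.

Now let $r=r_+(k,\beta)$, $y_1=1+(k-1)r$ and $y_0=1-r$. The same argument with $K=k$ shows that the eigenvalues $x_i$ of $R$ are at most $y_1$. Let $q$ be the quadratic that is tangent to $\log$ at $y_0$ and equals $\log$ at $y_1$. Its leading coefficient is negative. Since $\log'''>0$, the interpolation remainder gives $\log x\le q(x)$ on $(0,y_1]$. Therefore
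$$\sum_iq(x_i)\ge\log\det R\ge-2(k-1)\beta=q(y_1)+(k-1)q(y_0).$$
The constant and linear terms on the two sides agree. It follows that
$$\mathrm{tr}R^2\le y_1^2+(k-1)y_0^2=k\,v(k,\beta).$$

It remains to show that $v(k,\beta)\le v(K,\beta)$. The function $F(d,r)=-d^{-1}\log(1+dr)-\log(1-r)$ increases in $r\in(0,1)$, and $F\{k-1,r_+(k,\beta)\}=2\beta$. For fixed $w>0$ and $t=w/r$,
$$\frac{\partial}{\partial r}\{F(w/r^2,r)\}=-\frac{2\log(1+t)}t+\frac1{1+t}+\frac1{1-r}>0,$$
because $\log(1+t)\le\frac t2\{1+(1+t)^{-1}\}$. Take $w=(k-1)r_+^2(k,\beta)$. Then $F\{K-1,\sqrt{w/(K-1)}\}\le2\beta$, so $(K-1)r_+^2(K,\beta)\ge w$. □

### 4.2. Proof of Proposition 1

Condition on $S$. Under $H_0$, the $n_0+1$ statistics in (2.1) are independent with a common continuous distribution. This gives the size. Given also the reserved contrasts, the acceptance region for $Y$ is convex and symmetric. The Gaussian probability of such a set is nonincreasing as the mean moves out along a ray (Anderson, 1955). This proves (i).

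For (ii), write $T(Y)=\xi^TM\xi+2\theta^TM\xi+\theta^TM\theta$ with $\xi\sim N(0,I)$. By Lyapunov's theorem, $(\xi^TM\xi-\mathrm{tr}M)/(\sqrt2\|M\|_F)$ is conditionally asymptotically standard normal. The reserved statistics have the same conditional law as $\xi^TM\xi$. Since $n_0\to\infty$, the standardized critical value tends to $z_\alpha$. The cross term has conditional variance at most $4\|M\|\theta^TM\theta$, so it is $o_P(\|M\|_F+\theta^TM\theta)$. The claim follows. □

### 4.3. Proof of Theorem 1: the test attains the bound

By Proposition 1(i), it suffices to consider an arbitrary sequence with $\Sigma\in\mathcal B_K$ and $\Delta^2=\delta\sqrt{2p}$. Passing to subsequences, assume that $\gamma_n\to\gamma\in[0,\infty]$, that $K$ is constant or tends to infinity, and that the same algorithm is always used.

If $\gamma=\infty$, the efficiency tends to zero and Proposition 1(i) suffices. Let $\gamma<\infty$. By Proposition 1(ii), it is enough to prove that, with probability tending to one,
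$$\|M\|=o(\|M\|_F),\qquad\|M\|_F^2\le\{v(K,\beta_n)+o(1)\}p,\qquad\theta^TM\theta\ge\{\lambda(K,\beta_n)-o(1)\}\Delta^2.\tag{4.1}$$
Let $\mathcal P$ be the partition into the blocks of $\Sigma$, which we call the true blocks. For any set $A$, put $W_A=\Sigma_A^{-1/2}S_A\Sigma_A^{-1/2}$.

**Algorithm 1.** Here $K\le C\log n$, $n/\log n\le L\le Cn$ and $\epsilon_n=(\log n)^{-1/4}$.

*Step 1: few true blocks are joined to other true blocks.* Let $B$, with $|B|=k\le k_*$, meet $q\ge2$ true blocks, in pieces $B_1,\dots,B_q$. Put $V=\det S_B/\prod_i\det S_{B_i}$. If $B\in\mathcal Q$, splitting it into these pieces cannot decrease (2.2). Hence
$$-\tfrac m2\log V\ge(1+\epsilon_n)(q-1)L.$$
For $u=(m-k)/2-2$, each beta factor in (F3) has moment of order $-u$ equal to
$$\frac{\Gamma(a-u)}{\Gamma(a+b-u)}\cdot\frac{\Gamma(a+b)}{\Gamma(a)}\le(a+b)^b\le m^{k/2}.$$
Here we used that $\Gamma$ increases on $[2,\infty)$ and that $(\log\Gamma)'(x)\le\log x$. Since $k_*/m=o(\epsilon_n)$, Markov's inequality gives
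$$P(B\in\mathcal Q)\le m^{k_*^2}p^{-(1+0.9\epsilon_n)(q-1)}.$$
At most $2^{Kq}p^{q-1}$ such sets meet a given true block $A$. Sum over $q\le k_*$ and use $\epsilon_nL\ge n/\log^2n$. We find that $A$ is a union of blocks of $\mathcal Q$, except with probability at most $p^{-\epsilon_n/2}$.

Call a true block $A$ *good* if it is such a union and $\|W_A-I\|\le n^{-1/4}$. By (F1), each true block is good except with probability $e^{-c\sqrt n}$. Let $U$ be the union of the other true blocks. By Markov's inequality, with a smaller $c$ and probability tending to one,
$$|U|\le pe^{-c\sqrt n},\qquad\|\theta_U\|^2\le\Delta^2e^{-c\sqrt n}.\tag{4.2}$$
The matrix $M$ is block diagonal with respect to $U$ and the good blocks.

*Step 2: the exceptional part is negligible.* If $|B|=k$, each diagonal entry of $W_B^{-1}$ is distributed as $m/\chi^2_{m-k+1}$. For $t=\exp(-\log^3n)$ and $k\le k_*$, it follows that
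$$P\{\lambda_{\min}(W_B)<t\}\le kP(\chi^2_{m-k+1}<mkt)\le\exp(-n\log^3n/3).$$
There are at most $\exp(Cn\log^2n)$ such sets. Thus $S_{\mathcal Q}\succeq t\Sigma_{\mathcal Q}$ with probability tending to one. Each true block is cut into at most $K$ pieces, so Cauchy–Schwarz gives $\Sigma\preceq K\Sigma_{\mathcal Q}$. Consequently $\|M\|\le K/t=o(\sqrt p)$. By (4.2),
$$\|M_U\|_F^2=o(p),\qquad\theta_U^TM_U\theta_U=o(\Delta^2).\tag{4.3}$$

*Step 3: the good blocks.* For a good block $A$, let
$$R=\{(S_{\mathcal Q})_A\}^{-1/2}S_A\{(S_{\mathcal Q})_A\}^{-1/2}.$$
Its trace is $|A|$. Merging the pieces of $A$ cannot decrease (2.2), so $\det R\ge e^{-2(|A|-1)\beta'}$ with $\beta'=(1+\epsilon_n)L/m$. The eigenvalues of $M_A$ equal those of $R$ up to factors $1+O(n^{-1/4})$. Lemma 1(a) now gives, uniformly over good blocks,
$$\lambda_{\min}(M_A)\ge\{1-o(1)\}\lambda(K,\beta'),\qquad\|M_A\|_F^2\le\{1+o(1)\}|A|\,v(K,\beta').$$
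Since $\beta'/\beta_n\to1$, we may replace $\beta'$ by $\beta_n$. This follows from continuity if $K$ is constant, and from Lemma 1(b) otherwise. The first bound also gives $\|M\|_F^2\ge cp$. Together with (4.2) and Step 2, this proves (4.1).

**Algorithm 2.** Here $L<n/\log n$ and $K-1\le Cn/\log(p/n)$. Hence $(K+L)/m\le C\epsilon_n^4$. If $K$ is constant then $\gamma=0$. In all cases, therefore, $\lambda(K,\beta_n)\to\lambda_\infty(\gamma)$ and $v(K,\beta_n)\to1$.

*Step 1: the quantiles.* Uniformly in $j\le K$,
$$u_j\le C,\qquad d_j^2=o(j),\qquad\ell_j\ge\lambda_\infty(\gamma)-o(1).\tag{4.4}$$
To see this, note that $\log(1/\pi_j)\le3jL$ and
$$\log(1/\pi_j)\le K\log(ep/K)+2\log n=\{\gamma+o(1)\}m.$$
By (F1), there is a constant $C_0$ with $P\{\lambda_{\max}(W)>C_0\}\le\pi_j/2$. This gives the first bound.

The vector of singular values is 1-Lipschitz in the Frobenius norm. Thus $\|W^{1/2}-I\|_F$ is an $m^{-1/2}$-Lipschitz function of the underlying Gaussian matrix. Its mean is at most $(E\|W-I\|_F^2)^{1/2}=\{j(j+1)/m\}^{1/2}$. Moreover, $\|W-I\|_F\le(1+\sqrt{C_0})\|W^{1/2}-I\|_F$ when $\lambda_{\max}(W)\le C_0$. Gaussian concentration gives $d_j^2\le Cj(K+L)/m$, which is the second bound.

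For the third, fix $0<\ell<\ell'<\lambda_\infty(\gamma)$. Take a net of the unit sphere with mesh $(\sqrt{\ell'}-\sqrt\ell)/\sqrt{C_0}$ and at most $C^j$ points. If $\lambda_{\min}(W)\le\ell$ and $\lambda_{\max}(W)\le C_0$, some point $x$ of the net has $x^TWx\le\ell'$. Since $h(\ell')>2\gamma$ and $j=o(m)$,
$$P\{\lambda_{\min}(W)\le\ell\}\le\pi_j/2+C^je^{-mh(\ell')/2}<\pi_j.$$
This proves (4.4).

*Step 2: the true partition is admissible.* Put $\kappa=C\{(K+L)/m\}^{1/2}=o(\epsilon_n)$, with $C$ large. Let $\mathcal E$ be the event that both of the following hold:

- for every $A$ of size $j\le m$, $W_A$ has spectrum in $[\ell_j,u_j]$ and $\|W_A-I\|_F\le d_j$;
- $\|W_{A\cup A'}-I\|\le\kappa$ for all $A,A'\in\mathcal P$.

Union bounds and (F1) give $P(\mathcal E)\to1$. On $\mathcal E$ we have $(1-\kappa)\Sigma\preceq S_{\mathcal P}\preceq(1+\kappa)\Sigma$. For any $A$, the eigenvalues of $\{(S_{\mathcal P})_A\}^{-1}S_A$ therefore equal those of $W_A$ up to factors $1+O(\kappa)$. Thus $\mathcal P$ is admissible. It follows that $\mathcal Q$ is admissible and has blocks of size at most $K$.

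*Step 3: the variance.* Work on $\mathcal E$. Write $M=F^TGF$ with
$$F=\Sigma_{\mathcal Q}^{-1/2}\Sigma^{1/2},\qquad G=\Sigma_{\mathcal Q}^{1/2}S_{\mathcal Q}^{-1}\Sigma_{\mathcal Q}^{1/2}.$$
The blocks of $G$ are the matrices $W_B^{-1}$, $B\in\mathcal Q$. By (4.4), $G$ has spectrum in $[c,C]$ and $\|G-I\|_F^2=o(p)$.

Both $\Sigma$ and $\Sigma_{\mathcal Q}$ are block diagonal with respect to $\mathcal P$. On a true block $A$, the eigenvalues of $\{(\Sigma_{\mathcal Q})_A\}^{-1}\Sigma_A$ equal those of $\{(S_{\mathcal Q})_A\}^{-1}S_A$ up to factors $1+O(\kappa)$. By admissibility and (4.4), $F^TF$ also has spectrum in $[c,C]$, and $\|F^TF-I\|_F^2=o(p)$.

Hence $\|M\|\le C$ and $\|M-I\|_F=o(\sqrt p)$. This gives the first two parts of (4.1). We have also shown that $\Sigma_{\mathcal Q}\preceq C\Sigma$.

*Step 4: the signal.* Let $w=\sqrt n\,\Sigma^{-1}\mu$. Write $w_A$ for its restriction to $A$, extended by zeros. Put $\|x\|_\Sigma^2=x^T\Sigma x$ and $\Delta_A=\|w_A\|_\Sigma$, so that $\sum_{A\in\mathcal P}\Delta_A^2=\Delta^2$. By Cauchy–Schwarz,
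$$\theta^TM\theta\ge\frac{\Delta^4}{w^TS_{\mathcal Q}w},\qquad w^TS_{\mathcal Q}w=\sum_{A,A'\in\mathcal P}c_{AA'},\quad c_{AA'}=w_A^TS_{\mathcal Q}w_{A'}.\tag{4.5}$$
On $\mathcal E$, admissibility gives
$$c_{AA}\le\frac{w_A^TSw_A}{(1-\epsilon_n)\ell_{|A|}}\le\frac{1+o(1)}{\lambda_\infty(\gamma)}\Delta_A^2.$$
For $A\ne A'$, the bound on $W_{A\cup A'}$ gives
$$|c_{AA'}|\le\kappa\sum_{B\in\mathcal Q}\|w_{A\cap B}\|_\Sigma\|w_{A'\cap B}\|_\Sigma\le\kappa\,(w_A^T\Sigma_{\mathcal Q}w_A)^{1/2}(w_{A'}^T\Sigma_{\mathcal Q}w_{A'})^{1/2}\le C\kappa\Delta_A\Delta_{A'}.$$

To sum these cross terms, we use a symmetry. In all the $Z_i$, multiply the variables of each true block $A$ by a sign $\sigma_A$. This preserves the law of $S$ and changes neither $\mathcal E$ nor $\mathcal Q$. It multiplies $c_{AA'}$ by $\sigma_A\sigma_{A'}$. Averaging over the signs gives
$$E\Big\{1_{\mathcal E}\Big(\sum_{A\ne A'}c_{AA'}\Big)^2\Big\}=2E\Big\{1_{\mathcal E}\sum_{A\ne A'}c_{AA'}^2\Big\}\le C\kappa^2\Delta^4.$$
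Thus $w^TS_{\mathcal Q}w\le\{1/\lambda_\infty(\gamma)+o_P(1)\}\Delta^2$, and (4.5) completes the proof of (4.1). □

### 4.4. Proof of Theorem 1: no test does better

Regard the data as the $p$ columns of the matrix with rows $Y,Z_1,\dots,Z_{n-1}$. A *standard column* has law $N(0,I_n)$. Densities, inner products and the norm $\|\cdot\|_2$ refer to independent standard columns. For a function $D$ of several columns, $D_B$ denotes its integral over the columns outside $B$. If $D$ is symmetric, we write $D_j$ for $D_B$ with $|B|=j$. Total variation distance is denoted by TV.

Lemma 2 rests on the variance formula for $U$-statistics of Hoeffding (1948). Lemma 3 is a classical type of bound; see Ingster and Suslina (2003). We also use truncated second moments, as Perry et al. (2018) and Reeves, Xu and Zadik (2019) did for related detection problems.

**Lemma 2.** *Let $g,g'$ be symmetric densities of $K$ columns, and let $D=g-g'$. Add $p'-K$ independent standard columns and shuffle all columns uniformly. The two resulting laws satisfy*
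$$\mathrm{TV}^2\le\sum_{j=1}^K(K^2/p')^j\|D_j\|_2^2.$$

*Proof.* The difference of the two densities is the average of $D$ over all $K$-subsets of columns. Its squared norm is $\sum_jP(J=j)\|D_j\|_2^2$, where $J$ is as in (F2) and $D_0=0$. Apply (F2). □

**Lemma 3.** *Fix $d>0$. Let $s\le p$, $s/\sqrt p\to\infty$ and $sa^2=d\sqrt{2p}$. Let $P'$ be the law of the data when $\Sigma=I$ and $\sqrt n\mu$ has $s$ uniformly located nonzero entries, equal to $\pm a$ with independent fair signs. Every test of level $\alpha$ at $(0,I)$ has power at most $\Phi(-z_\alpha+d)+o(1)$ under $P'$.*

*Proof.* Let $\Lambda$ be the likelihood ratio. Since $a\to0$, (F2) gives
$$E_0\Lambda^2=E(\cosh a^2)^J\le\exp\{(s^2/p)(\cosh a^2-1)\}\to e^{d^2}.$$
The statistic $U=(\|Y\|^2-p)/\sqrt{2p}$ is asymptotically $N(0,1)$ under the null and $N(d,1)$ under $P'$. Put $\psi(u)=e^{du-d^2/2}$ and $\psi_t=\min(\psi,t)$, and let $\xi\sim N(0,1)$. Expanding the square gives
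$$\limsup E_0\{\Lambda-\psi_t(U)\}^2\le E\{\psi(\xi)-\psi_t(\xi)\}^2,$$
and the right side tends to zero as $t\to\infty$. For a level-$\alpha$ test $\phi$,
$$E_0\{\phi\,\psi_t(U)\}\le\alpha\psi(z_\alpha)+E_0\{\psi_t(U)-\psi(z_\alpha)\}_+\le\Phi(-z_\alpha+d)+o(1).$$
Let $n\to\infty$ and then $t\to\infty$. □

Pass to a subsequence with $\gamma_n\to\gamma$. If $\gamma=0$, Lemma 3 with $s=p$ and $d=\delta$ gives the required bound. Assume from now on that $\gamma>0$.

We may also assume $K=o(n)$. This is automatic if $\gamma<\infty$. If $\gamma=\infty$, we must show that $\limsup\Pi_K(\delta)\le\alpha$. Since $\Pi_K$ is nonincreasing in $K$, we may replace $K$ by
$$\min\big(K,\ \lceil n/\min\{\sqrt n,\sqrt{\log(p/n)}\}\rceil\big),$$
which keeps $\gamma=\infty$.

Along a further subsequence, $K$ is constant or tends to infinity, and one of the next two cases holds.

**Case 1: $\log K=o(\log p)$.**

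Fix $\gamma'\in(0,\gamma)$ and $\eta\in(0,1/2)$, and put $b=\gamma'/(K-1)$. Choose a constant $\epsilon\in(0,1)$ such that
$$(1+\epsilon)nb\le(1-\epsilon)L\tag{4.6}$$
for large $n$. In this case $r_\pm,\lambda,v$ are evaluated at $(K,b)$. By Lemma 1(b), $\lambda\ge c$ and $|r_\pm|\le Cb$.

Let $R_\pm$ be the $K\times K$ equicorrelation matrices with correlations $r_\pm$. Let $G_\pm$ be the density of $K$ columns with independent $N(0,R_\pm)$ rows. Put $N=\lfloor(1-\eta)p/K\rfloor$, and define $\tau$ and $t$, both of order $p^{-1/2}$, by
$$\eta NK\tau=(1+\eta)\lambda\delta\sqrt{2p},\qquad(1-\eta)tv=\eta\tau.\tag{4.7}$$
Let $1+s_-$ be the likelihood ratio of $N(0,R_-+\tau\mathbf1\mathbf1^T)$ to $N(0,R_-)$. Let $1+s_+$ be that of $N(0,R_++tR_+^2)$ to $N(0,R_+)$. Both are evaluated at the first row. Define
$$g_0=\eta G_-+(1-\eta)G_+,\qquad g_1=g_0+\eta G_-s_-,\qquad g_2=g_0+(1-\eta)G_+s_+.$$
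Let $P_i$ be the law of $N$ independent groups with density $g_i$ and $p-NK\ge\eta p$ standard columns, all shuffled uniformly.

The law $P_1$ puts the signal in the negatively correlated groups. We will show that it cannot be distinguished from $P_2$, which puts a less detectable signal in the positively correlated groups.

*Step 1: reduction to $\mathrm{TV}(P_1,P_2)\to0$.* The law $P_0$ is a mixture of null distributions with $\Sigma\in\mathcal B_K$. Under $P_1$, each negatively correlated group $A$ has $\sqrt n\mu_A=a_A\mathbf1$, with independent $a_A\sim N(0,\tau)$. Since $R_-\mathbf1=\lambda\mathbf1$, the law of large numbers and (4.7) give
$$\Delta^2=\sum_AKa_A^2/\lambda=\{1+\eta+o_P(1)\}\delta\sqrt{2p}.$$
Thus $P_1$ is within $o(1)$ of a mixture of alternatives.

To compare $P_0$ and $P_2$, condition on the types and positions of the groups. Only the first rows of the $N_+=\{1-\eta+o_P(1)\}N$ positive groups differ. After diagonalization, their coordinates are independent, with variance ratios $1+tx$, where $x$ runs over the bounded eigenvalues of $R_+$. By Taylor expansion and the central limit theorem, the log likelihood ratio is asymptotically $N(-d^2/2,d^2)$ under the null, with
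$$d^2=\lim\tfrac12(1-\eta)Nt^2\,\mathrm{tr}R_+^2=\Big(\frac{1+\eta}{1-\eta}\Big)^2\delta^2\lim\frac{\lambda^2}{v}.$$
Here we used $\mathrm{tr}R_+^2=Kv$. By the Neyman–Pearson lemma, every level-$\alpha$ test has power at most $\Phi(-z_\alpha+d)+o(1)$ under $P_2$.

If $\mathrm{TV}(P_1,P_2)\to0$, the same bound holds for $\Pi_K(\delta)$. Letting $\eta\downarrow0$ and $\gamma'\uparrow\gamma$ then completes Case 1, by continuity and Lemma 1(b).

*Step 2: truncation.* Drop the subscript $\pm$, and write $E_G$ for expectation under $G$. Let $R_j$ be a $j\times j$ principal submatrix of $R$, and put
$$I_j=-\tfrac12\log\det R_j=-\tfrac12\log\{1+(j-1)r\}-\tfrac{j-1}2\log(1-r).$$
This is convex in $j$, with $I_1=0$ and $I_K=(K-1)b$. Hence $I_j\le(j-1)b$. Under $G$, for $|B|=j$,
$$\log G_B=nI_j+\tfrac12\sum_{i=1}^n\zeta_i^T(R_j-I)\zeta_i,$$
where the $\zeta_i$ are independent standard normal vectors. The matrix $R_j-I$ has trace zero and Frobenius norm at most $C(j-1)b$. Define the symmetric event
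$$\mathcal G=\{\log G_B\le(1+\epsilon)(|B|-1)nb\ \text{ for all }B\text{ with }|B|\ge2\}.$$
Bernstein's inequality and $K=o(n)$ give $P_G(\mathcal G^c)\le2^Ke^{-cn}\le e^{-cn/2}$. By (4.6),
$$(G1_{\mathcal G})_j\le p^{(1-\epsilon)(j-1)},\qquad j\ge2.\tag{4.8}$$

In whitened coordinates $\xi$ for the first row,
$$1+s=\det(I+\Xi)^{-1/2}\exp\{\tfrac12\xi^T\Xi(I+\Xi)^{-1}\xi\},$$
where $\Xi\succeq0$ and $\mathrm{tr}\,\Xi\le CK/\sqrt p\to0$. Thus $-\frac12\mathrm{tr}\,\Xi\le s\le Ve^V$ with $V=\frac12\xi^T\Xi\xi$. Consequently $s\ge-1/4$ and $E_Gs^4\le CK^4/p^2$.

Put $\tilde s=\{s-E_G(s\mid\mathcal G)\}1_{\mathcal G}$. Since $E_Gs=0$, Cauchy–Schwarz gives
$$E_G\tilde s=0,\quad\tilde s\ge-\tfrac12,\quad E_G\tilde s^2\le\frac{CK^2}p,\quad E_G(s-\tilde s)^2\le2E_G(s^21_{\mathcal G^c})\le\frac{CK^2}pe^{-cn}.\tag{4.9}$$
Define $\tilde g_i$ and $\tilde P_i$, for $i=1,2$, by replacing $s_\pm$ with $\tilde s_\pm$. Each $\tilde g_i$ is a probability density, and its $\chi^2$ divergence from $g_i$ is at most $CK^2p^{-1}e^{-cn}=o(1/N)$. Therefore $\mathrm{TV}(P_i,\tilde P_i)\to0$.

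*Step 3: exchanging the groups.* Let
$$D=\tilde g_1-\tilde g_2=\eta G_-\tilde s_--(1-\eta)G_+\tilde s_+.$$
Cauchy–Schwarz gives $\{(G\tilde s)_j\}^2\le(G1_{\mathcal G})_j(G\tilde s^2)_j$. By (4.8) and (4.9),
$$\|D_j\|_2^2\le CK^2p^{-1}p^{(1-\epsilon)(j-1)},\qquad j\ge2.$$

For $j=1$ there is a cancellation. Let $f_x$ be the likelihood ratio of $N(0,1+x)$ to $N(0,1)$. Then $f_x(y)=1+x(y^2-1)/2+O(x^2)$ in $L^2$. The diagonal entries of $R_+^2$ equal $v$, so
$$(g_1-g_2)_1=\eta(f_\tau-1)-(1-\eta)(f_{tv}-1).$$
The linear terms cancel by (4.7), leaving a norm of order at most $1/p$. The one-column marginal of $G$ is 1, so $\|\{G(s-\tilde s)\}_1\|_2^2\le E_G(s-\tilde s)^2$. Hence
$$\|D_1\|_2^2\le C(p^{-2}+K^2p^{-1}e^{-cn}).$$

Change the $N$ groups from $\tilde g_1$ to $\tilde g_2$ one at a time. At each change, apply Lemma 2 to that group and the standard columns, with $p'\ge\eta p$. Adding the other independent groups and shuffling cannot increase total variation. Since $N\le p/K$, the triangle inequality gives
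$$\mathrm{TV}^2(\tilde P_1,\tilde P_2)\le N^2\sum_{j=1}^K\Big(\frac{K^2}{\eta p}\Big)^j\|D_j\|_2^2\le C\Big\{\frac1p+K^2e^{-cn}+K^2\sum_{j\ge2}\Big(\frac{K^2}{\eta p^\epsilon}\Big)^{j-1}\Big\}.$$
This tends to zero because $K=p^{o(1)}$ and $K\le n$. Case 1 is proved.

**Case 2: $p\le K^C$.**

Here $p\le n^C$ and $cn/\log n\le K=o(n)$. Fix $\lambda,\epsilon\in(0,1)$ with $h(\lambda)/2+3\epsilon<\gamma$. Put
$$\omega=1-\lambda,\qquad N=\lceil n^{1/4}\sqrt p/K\rceil,\qquad s=NK,\qquad sa^2=\lambda\delta\sqrt{2p},\qquad H=a\sqrt K.$$
Then $s/\sqrt p\to\infty$, $s=o(p)$, $H^2=o(K)$ and $N^2n/p\to0$.

Choose $N$ disjoint groups of $K$ columns uniformly. For each group, choose a vector $u$ supported on it, with independent fair entries $\pm K^{-1/2}$. Give the group covariance $I-\omega uu^T$ and first-row mean $Hu$. The other columns are standard. Then $\Sigma\in\mathcal B_K$ and $\Delta^2=NH^2/\lambda=\delta\sqrt{2p}$.

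Call this mixture $P_1$. Keeping its means and replacing $\Sigma$ by $I$ gives the law $P'$ of Lemma 3, with $d=\lambda\delta$. It suffices to prove $\mathrm{TV}(P_1,P')\to0$. We can then let $\lambda\downarrow\lambda_\infty(\gamma)$, where $\lambda_\infty(\infty)=0$.

Change the groups one at a time, as before. Each change involves one group among $p'=p-s+K\ge p/2$ columns. Let $f_u$ and $f'_u$ be the densities with and without the covariance perturbation, and let a bar denote the average over $u$. We show that
$$\|\bar f-\bar f'\|_1\le C\sqrt{n/p}+e^{-cK}.\tag{4.10}$$
The right side is $o(1/N)$, so this will complete the proof.

*Step 1: truncation.* Let $j_0=c_0K^2/n$, with a small constant $c_0$ to be chosen below. Let $B$ be a subset of the support of $u$, and put $x=|B|/K$. Under $f_u$,
$$\log(f_u)_B=-\frac n2\log(1-\omega x)-\frac{\omega x}2\|\zeta\|^2+H\sqrt{x(1-\omega x)}\,\zeta_1+\frac{H^2x}2,$$
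where $\zeta\sim N(0,I_n)$. By convexity, $h(1-\omega x)\le xh(\lambda)$. If $\|\zeta\|^2\ge(1-\epsilon)n$ and $\zeta_1^2\le xn$, we therefore have
$$\log(f_u)_B\le xn\{h(\lambda)/2+\epsilon\}.\tag{4.11}$$
Thus (4.11) fails with probability at most $3e^{-cxn}$.

Let $\mathcal G_u$ be the event that (4.11) holds for every such $B$ with $|B|>j_0$. For $j>j_0$ we have $\binom Kj\le(Cn/K)^j=\exp\{o(jn/K)\}$. A union bound gives $P_u(\mathcal G_u^c)\le e^{-cK}$. Replacing $f_u$ by $\tilde f_u=f_u1_{\mathcal G_u}$ therefore changes $\bar f$ by at most $e^{-cK}$ in $L^1$.

For independent $u,u'$, the squared $L^2$ distance between the truncated average and $\bar f'$ is the expectation of
$$\Psi=\langle\tilde f_u,\tilde f_{u'}\rangle-2\langle\tilde f_u,f'_{u'}\rangle+\langle f'_u,f'_{u'}\rangle.$$
Let $J$ be the size of the intersection of the supports, and put $\rho=u^Tu'$. Gaussian integration gives
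$$\langle f_u,f_{u'}\rangle=\frac{e^{H^2\rho/(1+\omega\rho)}}{(1-\omega^2\rho^2)^{n/2}},\qquad\langle f_u,f'_{u'}\rangle=e^{H^2\rho-\omega H^2\rho^2/2},\qquad\langle f'_u,f'_{u'}\rangle=e^{H^2\rho}.\tag{4.12}$$

*Step 2: large intersections.* Suppose $J>j_0$. Integrate out the columns outside the intersection and apply (4.11). Together with $H^2\rho\le a^2J$, this gives
$$\Psi\le2\exp[(Jn/K)\{h(\lambda)/2+\epsilon\}].$$
For $j>j_0$, (F2) gives $P(J=j)\le(Cn/p)^j$. Moreover,
$$\log\frac p{Cn}=\log\frac pK-\log\frac{Cn}K\ge\frac nK\{\gamma_n-o(1)\}\ge\frac nK\{h(\lambda)/2+2\epsilon\}.$$
Hence $E(\Psi1_{J>j_0})\le2\sum_{j>j_0}e^{-\epsilon jn/K}\le e^{-cK}$.

*Step 3: small intersections.* Removing the truncation increases the first term of $\Psi$. Since $E_u(f'_{u'})^2\le e^{3H^2}$ and $H^2=o(K)$, it changes the second term by at most
$$2P_u(\mathcal G_u^c)^{1/2}e^{3H^2/2}\le e^{-cK}.$$
By (4.12), therefore,
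$$\Psi\le3e^{H^2\rho}(e^{C_1n\rho^2}-1)+e^{-cK},$$
where $C_1$ depends only on $\lambda$.

Given $J$, the variable $q=K\rho$ is a sum of $J$ independent signs, and $H^2\rho=a^2q$. Choose $c_0=1/(8C_1)$. For $1\le J\le j_0$,
$$C_1n\rho^2\le\frac{q^2}{8J},\qquad a^2q\le2a^4J+\frac{q^2}{8J}.$$
The even moments of $q/\sqrt J$ are at most those of a standard normal variable. Using $e^x-1\le xe^x$, we obtain
$$E\{e^{H^2\rho}(e^{C_1n\rho^2}-1)\mid J\}\le\frac{C_1n}{K^2}e^{2a^4J}E\{q^2e^{q^2/(4J)}\mid J\}\le\frac{Cn}{K^2}Je^{2a^4J}.$$
The left side vanishes when $J=0$. Since $a^4K^2/p\le2\lambda^2\delta^2$, the binomial comparison in (F2) gives $E(Je^{2a^4J})\le CK^2/p$. Thus
$$E(\Psi1_{J\le j_0})\le Cn/p+e^{-cK}.$$
Together with Step 2, this proves (4.10) and completes the proof of Theorem 1. □

### 4.5. Proof of Theorem 2

Algorithm 1 is used for large $n$, and Steps 1 and 2 of its analysis apply. On a good block $A$, the restriction of $\mathcal Q$ minimizes (2.2) over the partitions of $A$. After division by $m$, this criterion differs from the population criterion by $o(1)$, uniformly over good blocks. Hence $\mathcal Q$ agrees with $\mathcal O^*$ on every good block.

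Put $M^*=\Sigma^{1/2}\Sigma_{\mathcal O^*}^{-1}\Sigma^{1/2}$. On good blocks,
$$\{1-o(1)\}M_A^*\preceq M_A\preceq\{1+o(1)\}M_A^*.$$
The merging argument of Step 3, applied to the population criterion, shows that $M^*$ has spectrum in $[c,K]$. By (4.2) and (4.3), the remaining coordinates are negligible for both matrices. Thus
$$\|M\|_F=\{1+o_P(1)\}\|M^*\|_F,\qquad\theta^TM\theta=\theta^TM^*\theta+o_P(\sqrt p).$$
Since $\|M\|=o_P(\sqrt p)$, Proposition 1(ii) gives the result. □

### 4.6. Proof of Theorem 3

The vectors $Y,Z_1,\dots,Z_{n-1}$ follow the one-sample model, so Theorem 1 gives the power of the test. For the converse, restrict the means to $n_1\mu_1+n_2\mu_2=0$. The scaled grand mean is then one more independent $N(0,\Sigma)$ vector, and the data are equivalent to a single sample of size $n+1$. Apply Theorem 1 to that sample. By continuity and Lemma 1(b), replacing $n$ with $n+1$ changes the efficiency by $o(1)$. □
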